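# Consistency of Probit Classification on Unlabelled Clusters: The Role of the Laplacian Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based probit classification is regularized by the covariance $\tau^{2\alpha}(L+\tau^2I)^{-\alpha}$, where $L$ is a graph Laplacian. On well clustered data it is known to recover the class of each cluster containing a label, for every exponent $\alpha$. We ask whether it recovers the remaining clusters when the labels already mark every boundary between the classes. We work in the small noise limit, with weights between clusters of order $\tau^2$. For arbitrary arrangements of clusters the answer is yes if and only if $\alpha=1$. For chains of clusters with at most $s$ boundaries it is yes if and only if $\alpha$ is an integer or $\alpha\ge s$. At fixed noise the same condition prevents probit from drawing more than $s$ boundaries, and when it fails the output can be arbitrary. The proofs rest on a formula for the sign of every contiguous minor of the covariance of a chain.

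## 1. Introduction

Semi-supervised learning (SSL) is meant to classify data in places where no label has been observed. For clustered data the easiest version of this task arises when every cluster adjacent to the opposite class carries a label. The boundary is then known, and the algorithm has only to fill in the two sides. This article determines the exponents $\alpha$ for which the probit method does so correctly.

### 1.1. Background And Literature Review

Graph-based probit is described in [2]. Hoffmann, Hosseini, Ren and Stuart [7] analyze it on graphs whose clusters are joined by edges of weight $\mathcal O(\epsilon)$. They prove that if $\epsilon=o(\tau^2)$ then, for every $\alpha>0$, each cluster containing a label is classified correctly in the small noise limit. Their results concern unlabelled clusters only when there is a single label. In their experiments at fixed $\epsilon/\tau^2$, the method fails by erasing boundaries in favour of the majority label. We ask whether it can also create boundaries.

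For $\alpha=1$ there is a maximum principle, as for harmonic label propagation [16]. This exponent degenerates for large data sets in dimension two and higher [13], which motivates larger and possibly fractional values of $\alpha$ [4]. Label sets which cover the class boundary are the goal of the active learning algorithm in [3].

Our analysis of chains uses the classical link between total positivity and sign changes [5, 10], which covers integer $\alpha$. Entrywise positivity of real matrix powers is studied in [6, 8, 12]. The closest result on minors is due to Xie [15], who proves that the power $\alpha$ of an $n\times n$ oscillatory matrix is totally positive if $\alpha>n-2$. For general totally positive matrices the threshold grows with $n$ even for minors of order two [15, Cor. 2.9]. For us $n$ is the number of clusters or data points, so we need a threshold which is independent of $n$.

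The one we find has a translation-invariant precedent. The kernel $(x-x')_+^{\alpha-1}e^{-(x-x')}$ is totally nonnegative of order $r$ exactly when $\alpha$ is an integer or $\alpha\ge r-1$ [9, 11].

### 1.2. Problem Setup And Preliminaries

Let $W$ be a symmetric non-negative weight matrix on the nodes $Z=\{1,\dots,N\}$, with zero diagonal and invertible degree matrix $D$. For $p\in\mathbb R$ and $\tau,\alpha>0$ set
$$L=D^{-p}(D-W)D^{-p},\qquad C=(I+\tau^{-2}L)^{-\alpha}.$$
On a non-empty set $Z'\subseteq Z$ we observe labels $y(j)=\operatorname{sgn}(u^\dagger_j+\gamma\eta_j)$. The $\eta_j$ are i.i.d. with an even, positive, log-concave density $\psi$ and distribution function $\Psi$. The probit classifier is $\operatorname{sgn}u^*$, where $u^*$ minimizes
$$\mathsf J(u)=\tfrac12\langle u,C^{-1}u\rangle+\Phi(u),\qquad \Phi(u)=-\sum_{j\in Z'}\log\Psi\big(y(j)u_j/\gamma\big).$$
The function $\Psi$ is log-concave [1]. Hence $\mathsf J$ is strictly convex, and $F=\psi/\Psi$ is positive and non-increasing. As in [7], the Euler–Lagrange equation reads
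$$u^*=Ca,\qquad a_j=\gamma^{-1}y(j)F\big(y(j)u^*_j/\gamma\big)\ \ (j\in Z'),\qquad a_j=0\ \ (j\notin Z').\tag{1.1}$$

**Definition 1.1 (Cluster graph).** A *nearly-disconnected graph* is a family of weight matrices $W_\epsilon=W_0+\epsilon W^{(1)}+\mathcal O(\epsilon^2)$. Its *clusters* $\tilde Z_1,\dots,\tilde Z_K$ are the connected components of $W_0$, each assumed to have at least two nodes. The *cluster graph* has vertices $1,\dots,K$ and weights
$$\bar w_{kl}=\sum_{i\in\tilde Z_k,\,j\in\tilde Z_l}w^{(1)}_{ij},\qquad k\ne l.$$
We assume it is connected, and call it a *chain* if it is a path.

The ground truth $u^\dagger$ is assumed to have no zero entries, and to have a constant sign $\sigma_k$ on $\tilde Z_k$. An edge $\{k,l\}$ of the cluster graph with $\sigma_k\neq\sigma_l$ is a *boundary edge*. A cluster is *labelled* if it meets $Z'$. A problem is *boundary-labelled* if both ends of every boundary edge are labelled; other clusters may be labelled too.

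### 1.3. Main Contributions

Fix $p$, $\psi$ and $\beta\in(0,\infty)$. A *critical sequence* is a sequence $(\epsilon,\tau,\gamma)\to0$ along which $\epsilon/\tau^2\to\beta$. In this scaling the limiting prior correlates different clusters without merging them.

**Definition 1.2 (Consistency).** Probit is *consistent* for a problem if, along every critical sequence, almost surely $\operatorname{sgn}u^*=\operatorname{sgn}u^\dagger$ on all of $Z$ from some term onwards.

Almost surely the labels are exact for all small $\gamma$. We therefore assume exact labels whenever $\gamma\to0$. For integers $s\ge0$ define
$$\mathcal W_s=\{\alpha>0:\ \alpha\text{ is an integer or }\alpha\ge s\}.$$

**Theorem 1.3 (Consistency on unlabelled clusters).**

(a) *Probit is consistent for all boundary-labelled problems if and only if $\alpha=1$.*

(b) *It is consistent for all boundary-labelled chains with at most $s$ boundary edges if and only if $\alpha\in\mathcal W_s$.*

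In particular, probit is consistent on all such chains exactly when $\alpha$ is an integer, so that $C$ is defined by a rational function of $L$. The dependence on $\alpha$ is not monotone: with three boundaries, $\alpha=2$ and $\alpha=3$ always succeed but $\alpha=5/2$ can fail. Part (a) is Theorem 4.1 and part (b) is Theorem 3.6.

The same set governs the method at fixed noise, where it may misclassify even the labelled points.

**Theorem 1.4 (Number of decision boundaries).** *Suppose the labels change sign at most $s$ times along a chain. If $\alpha\in\mathcal W_s$, the limiting classifier has at most $s$ boundaries. If $\alpha\notin\mathcal W_s$, every sign pattern, of any length, is the output for some chain and some such labels.*

The formal statements are Theorems 3.3 and 3.5. The positive half also holds on every weighted path graph, with no limit taken. These results come from the following property of the covariance, which is stated in a sharper form as Theorem 3.1.

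**Theorem 1.5 (Total positivity).** *On a weighted path graph of any length, all minors of $C$ of order at most $r$ are positive if $\alpha>r-1$.*

### 1.4. Outline

Section 2 reduces probit to a problem on the cluster graph. Section 3 treats chains and section 4 treats general cluster graphs. Section 5 concludes. Appendix A contains the proofs of the results on covariance operators.

### 1.5. Notation

We take $\operatorname{sgn}0=+1$. For a vector $v$, $\mathsf N(v)$ is the number of indices $k$ with $\operatorname{sgn}v_k\ne\operatorname{sgn}v_{k+1}$, and $\mathsf S(v)$ is the number of sign changes once zeros are deleted. Thus $\mathsf S(v)\le\mathsf N(v)$. Submatrices are written $A_{\mathcal I\mathcal J}$, and divided differences $f[x_0,\dots,x_d]$.

Let $\chi_k=D_0^p\mathbf 1_{\tilde Z_k}$, where $D_0$ is the degree matrix of $W_0$, and let $m_k=\|\chi_k\|^2$. Set $E=[\chi_1,\dots,\chi_K]$ and $M=\operatorname{diag}(m_k)$. The unnormalized Laplacian of the cluster graph is $\bar L$.

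## 2. Reduction To The Cluster Graph

Subsection 2.1 identifies the limit of the covariance and subsection 2.2 the limits of the minimizer. Subsection 2.3 gives a tool for constructing counterexamples.

### 2.1. The Limiting Covariance

Define
$$A=I+\beta M^{-1}\bar L.\tag{2.1}$$
The matrix $M^{1/2}AM^{-1/2}$ is symmetric positive definite, and hence so are $MA^{\alpha}$ and $MA^{-\alpha}$. The next result is proved in appendix A.1.

**Proposition 2.1.** *If $\epsilon,\tau\to0$ and $\epsilon/\tau^2\to\beta$, then $C\to EA^{-\alpha}M^{-1}E^T$.*

The approximation for constant $\epsilon/\tau^2$ in [7, Sec. 2.5] damps all non-constant cluster modes by a single factor. In general these modes have different factors, which is why we need Proposition 2.1.

### 2.2. Limits Of The Probit Minimizer

**Proposition 2.2 (Fixed noise).** *Fix $\gamma$ and the labels. If $\epsilon,\tau\to0$ and $\epsilon/\tau^2\to\beta$, then $u^*\to Ev$, where $v$ is the unique solution of*
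$$m_k(A^\alpha v)_k=\gamma^{-1}\sum_{j\in Z'\cap\tilde Z_k}(\chi_k)_j\,y(j)\,F\big(y(j)(\chi_k)_jv_k/\gamma\big),\qquad 1\le k\le K.\tag{2.2}$$

*Proof.* Since $C^{-1}\succeq I$ and $\Phi\ge0$, we have $\frac12\|u^*\|^2\le\mathsf J(0)=|Z'|\log2$. By (1.1) and Proposition 2.1, each limit point of $u^*$ has the form $Ev$ with $v$ solving (2.2). This is the Euler–Lagrange equation of the strictly convex function $\frac12\langle v,MA^\alpha v\rangle+\Phi(Ev)$, so $v$ is unique. ∎

When the noise also vanishes, the limit maximizes a margin. For a fixed regularizer this principle is due to Rosset, Zhu and Hastie [14]. We prove the joint limit which we need. For a labelled cluster let $\mu_k=\max\{1/(\chi_k)_j: j\in Z'\cap\tilde Z_k\}$.

**Proposition 2.3 (Vanishing noise).** *Along a critical sequence, $u^*/\|u^*\|\to Ev/\|Ev\|$. Here $v$ is the unique vector which, with $g=A^\alpha v$, satisfies*
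$$\begin{aligned}&\sigma_kv_k\ge\mu_k,\quad\sigma_kg_k\ge0,\quad g_k(\sigma_kv_k-\mu_k)=0&&\text{if $k$ is labelled},\\&g_k=0&&\text{otherwise}.\end{aligned}\tag{2.3}$$

*Proof.* These are the optimality conditions for minimizing $\langle v,MA^\alpha v\rangle$ subject to $\sigma_kv_k\ge\mu_k$ at the labelled clusters. Their solution is therefore unique, and it suffices to argue along subsequences.

Let $\rho=\|a\|_1$ in (1.1), and pass to a subsequence along which $a/\rho\to\hat a$. Then
$$u^*/\rho\to\hat u=EA^{-\alpha}\hat g,\qquad \hat g=M^{-1}E^T\hat a.$$
On $\tilde Z_k$ we have $\sigma_k\hat a_j\ge0$. Hence $\sigma_k\hat g_k\ge0$ and $\hat g\ne0$, while $\hat g$ vanishes at unlabelled clusters. Put $h_j=y(j)\hat u_j$ for $j\in Z'$. Since
$$\sum_{j\in Z'}|\hat a_j|h_j=\langle\hat g,MA^{-\alpha}\hat g\rangle>0,$$
some $j$ satisfies $\hat a_j\ne0$ and $h_j>0$. We claim that every such $j$ minimizes $h$ over $Z'$.

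Write $t_i=y(i)u^*_i/\gamma=(\rho/\gamma)(h_i+o(1))$. As $\|C\|\le1$ we have $t_i\le\rho/\gamma$, so (1.1) gives $\rho/\gamma\ge\gamma^{-2}F(\rho/\gamma)$. This forces $\rho/\gamma\to\infty$. If $h_i<h_j$, it follows that $t_j\to\infty$ and $t_j-t_i\to\infty$.

By log-concavity there are $t_0,c>0$ with $\psi(t)\le e^{-c(t-t')}\psi(t')$ for $t\ge t'\ge t_0$. Taking $t'=\max(t_i,t_0)$, we eventually have
$$\frac{|a_j|}{\rho}\le\frac{F(t_j)}{F(t_i)}\le\frac{F(t_j)}{F(t')}\le\frac{\psi(t_j)}{\psi(t')}\le e^{-c(t_j-t')}\to0.$$
This contradicts $\hat a_j\ne0$ and proves the claim.

Consequently $\min h>0$, and the claim then shows that the minimum is attained at every point in the support of $\hat a$. So $v=A^{-\alpha}\hat g/\min h$ satisfies (2.3). ∎

Cluster $k$ is thus eventually classified correctly if $\sigma_kv_k>0$, and wrongly if $\sigma_kv_k<0$. In particular the labelled clusters are always correct.

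### 2.3. Clusters Of Widely Separated Sizes

Take a tree, orient each edge, and give each oriented edge $k\to l$ a *rate* $q_{kl}>0$. Define a matrix $B$ by
$$B_{kk}=1+\sum_{l:\,k\to l}q_{kl},\qquad B_{kl}=-q_{kl}\ \text{ if }k\to l,$$
with all other entries zero. Then $B\mathbf 1=\mathbf 1$, and $B$ is triangular after a reordering.

If $k=k_0\to\dots\to k_d=l$ and $f$ is a power function, then
$$f(B)_{kl}=(-1)^dq_{k_0k_1}\cdots q_{k_{d-1}k_d}\,f[B_{k_0k_0},\dots,B_{k_dk_d}].\tag{2.4}$$
The entry is zero if there is no directed path from $k$ to $l$. Indeed, back substitution gives these statements for $f(x)=(z-x)^{-1}$, and Cauchy's formula extends them.

**Lemma 2.4.** *Fix classes $\sigma$ and a non-empty set of labelled vertices on the tree. Suppose $v$ and $g=B^\alpha v$ satisfy (2.3) with all $\mu_k=1$. Suppose also that at each labelled vertex exactly one of $g_k$ and $\sigma_kv_k-1$ vanishes. Then there is a problem with this cluster graph, these classes and these labelled clusters, for which probit eventually misclassifies every cluster with $\sigma_kv_k<0$, along every critical sequence.*

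*Proof.* Since the graph is a tree, there are positive integers $\ell_k$ with $\ell_l=\ell_k+1$ whenever $k\to l$. For an integer $n\ge2$, let $\tilde Z_k$ be a complete graph on $n^{\ell_k}$ nodes, with equal weights chosen so that all degrees are $1$. For every $p$ we then have $m_k=n^{\ell_k}$ and $\mu_k=1$.

Set $\bar w_{kl}=q_{kl}m_k/\beta$ for $k\to l$. By (2.1), $A=B+\mathcal O(1/n)$, and so $A^\alpha\to B^\alpha$ as $n\to\infty$.

Let $\mathcal A=\{k:g_k\ne0\}$. The vector $v$ solves the linear system $v_k=\sigma_k$ on $\mathcal A$ and $(B^\alpha v)_k=0$ off $\mathcal A$. After reordering, this system is triangular with positive diagonal. For large $n$, the same system with $A^\alpha$ therefore has a solution close to $v$. The strict inequalities persist, so this solution satisfies (2.3). Now apply Proposition 2.3. ∎

## 3. Chains Of Clusters

Subsection 3.1 describes the sign structure of the covariance. We use it to count decision boundaries in subsection 3.2, and to characterize consistency in subsection 3.3.

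### 3.1. Sign Structure Of The Covariance

A *chain matrix* is a symmetric positive definite tridiagonal matrix whose entries adjacent to the diagonal are negative. On a weighted path graph, $I+\tau^{-2}L$ is a chain matrix. For a chain of clusters, so is $M^{1/2}AM^{-1/2}$. Conjugation by a positive diagonal matrix changes no signs, so the results of this subsection also apply to (2.1).

**Theorem 3.1 (Signs of contiguous minors).** *Let $A$ be a chain matrix and $\alpha\in\mathbb R$. Let $\mathcal I=\{i,\dots,i+r-1\}$ and $\mathcal J=\mathcal I+d$ be sets of indices, with $d\ge0$. Then $\det(A^{-\alpha})_{\mathcal I\mathcal J}$ is a positive multiple of*
$$\prod_{a=0}^{r-1}\prod_{c=0}^{d-1}(\alpha+c-a).$$
*If $\alpha>r-1$, all minors of $A^{-\alpha}$ of order at most $r$ are positive.*

The proof is in appendix A.2. The sign depends neither on the entries of $A$ nor on its size. The passage from minors to sign changes is classical [5, 10], and we include it in order to keep track of zeros.

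**Proposition 3.2.** *Let $A$ be a chain matrix and $\alpha\in\mathcal W_s$. If $\mathsf S(g)\le s$, then $\mathsf N(A^{-\alpha}g)\le s$.*

*Proof.* For integer $\alpha$ it is enough to show $\mathsf N(v)\le\mathsf S(Av)$ and iterate. We may assume $\mathsf N(v)\ge1$. Consider a maximal interval on which $\operatorname{sgn}v$ is constant, and let $v'$ equal $v$ on this interval and zero elsewhere.

If $v'\ne0$, then $\langle v',Av\rangle\ge\langle v',Av'\rangle>0$. So $Av$ has a non-zero entry in the interval with the sign of that interval. If $v'=0$, an endpoint of the interval has a negative neighbour, and $Av>0$ at that endpoint. Each interval therefore contains a non-zero entry of $Av$ with its own sign, as required.

For non-integer $\alpha$ we have $\alpha>s$. Assume $g\ne0$ and put $v=A^{-\alpha}g$ and $r=\mathsf S(g)+1$. Write $g=\pm\sum_{l=1}^r(-1)^lg^{(l)}$, where the $g^{(l)}$ are non-negative, non-zero and supported on successive disjoint intervals. By Theorem 3.1 and multilinearity, all minors of order $r$ of
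$$Y=[A^{-\alpha}g^{(1)},\dots,A^{-\alpha}g^{(r)}]$$
are positive.

Suppose $\mathsf N(v)\ge r$, and choose $r+1$ rows on which $\operatorname{sgn}v$ alternates. The determinant of $[v,Y]$ on these rows vanishes, because $v$ lies in the range of $Y$. But its expansion along the first column has terms of one sign, not all zero. Hence $\mathsf N(v)\le r-1\le s$. ∎

### 3.2. The Number Of Decision Boundaries

**Theorem 3.3.** *Let $\alpha\in\mathcal W_s$ and $\gamma>0$.*

(a) *On a weighted path graph, suppose the observed labels, read in order, change sign at most $s$ times. Then $\mathsf N(u^*)\le s$ for every $\tau>0$.*

(b) *On a chain of clusters, suppose the labels agree within each cluster and change sign at most $s$ times. Then the limit in Proposition 2.2 satisfies $\mathsf N(v)\le s$.*

*Proof.* Since $F>0$, (1.1) gives $\mathsf S(a)\le s$ in case (a), and (2.2) gives $\mathsf S(A^\alpha v)\le s$ in case (b). Apply Proposition 3.2. ∎

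This yields an error bound which is independent of the graph.

**Corollary 3.4.** *Fix $\tau>0$ and a weighted path graph along which the true class changes $s$ times, and let $\alpha\in\mathcal W_s$. Observe exact labels at $J$ distinct uniformly random nodes, where $1\le J<N$. For all sufficiently small $\gamma$, the expected fraction of unlabelled nodes which are misclassified is at most $2s/(J+1)$.*

*Proof.* The proof of Proposition 2.3 applies to a fixed graph, with $E=M=I$ and $A=I+\tau^{-2}L$. There are finitely many possible label sets, so for small $\gamma$ the classifier fits all labels. By Theorem 3.3(a), applied with the observed number of sign changes, it then changes sign only between consecutive labelled nodes of opposite class.

Draw $J+1$ nodes and withhold the label of a random one. That node can be misclassified only if, on one of its sides, a true boundary separates it from the next drawn node (or from the end of the path, if there is none). At most $2s$ of the drawn nodes have this property. ∎

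If $\alpha\notin\mathcal W_s$, then $\alpha$ is not an integer and $\lceil\alpha\rceil\le s$. The output can then be prescribed at will, by choosing only how many labels each cluster receives.

**Theorem 3.5 (Arbitrary output).** *Let $\alpha>0$ be a non-integer, fix $\gamma>0$ and $K\ge2$, and set $y_k=(-1)^{\min(k-1,\lceil\alpha\rceil)}$. Let $\xi\in\{\pm1\}^K$ be any pattern with $\xi_1=+1$. Then there is a chain of $K$ identical clusters, with labels equal to $y_k$ on a subset of cluster $k$, for which the limit in Proposition 2.2 satisfies $\xi_kv_k>0$ for all $k$.*

Reversing all labels gives the patterns with $\xi_1=-1$.

*Proof.* Let each cluster be a complete graph on $n$ nodes with all degrees $1$. Let $W^{(1)}$ join consecutive clusters by a perfect matching with unit weights. Then $A$ is a chain matrix which does not depend on $n$. If a fraction $\theta_k$ of cluster $k$ is labelled, (2.2) becomes
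$$(A^\alpha v)_k=\theta_k\,y_k\,\gamma^{-1}F(y_kv_k/\gamma).\tag{3.1}$$

By Theorem 3.1 with $r=1$ and exponent $-\alpha$, the entry $(A^\alpha)_{k1}$ is a positive multiple of $\prod_{c=0}^{k-2}(c-\alpha)$. It is therefore non-zero and has sign $y_k$. Let $e_1$ be the first coordinate vector and choose $\delta>0$ so small that $A^\alpha(e_1+\delta\xi)$ has the same strict signs.

Set $v=t(e_1+\delta\xi)$ with $t>0$, so that $\xi_kv_k>0$, and define $\theta$ by (3.1). Then $\theta\in(0,1)^K$ for small $t$. The solution of (3.1) is unique, and it is bounded uniformly in $\theta\in[0,1]^K$ by the energy estimate of Proposition 2.2. Hence it depends continuously on $\theta$. For large $n$, labelling $\lceil n\theta_k\rceil$ nodes of cluster $k$ gives the same signs. ∎

### 3.3. Consistency On Chains

**Theorem 3.6.**

(a) *If $\alpha\in\mathcal W_s$, probit is consistent for every boundary-labelled chain with at most $s$ boundary edges.*

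(b) *If $\alpha$ is not an integer, there are boundary-labelled chains with $\lceil\alpha\rceil$ boundary edges on which an arbitrarily long run of unlabelled clusters is eventually misclassified, along every critical sequence.*

*Proof.* (a) The sets $\mathcal W_s$ decrease with $s$, so we may assume there are exactly $s$ boundary edges. Let $v$ and $g$ solve (2.3). Since $\sigma_kg_k\ge0$ we have $\mathsf S(g)\le s$. Proposition 3.2 gives $\mathsf N(v)\le s$ and $\mathsf N(-v)\le s$.

At labelled clusters $\sigma_kv_k>0$. So $\operatorname{sgn}v$ and $\operatorname{sgn}(-v)$ both change across each of the $s$ boundary edges, and can change nowhere else. Hence $\operatorname{sgn}v=\sigma$ and $\operatorname{sgn}(-v)=-\sigma$. This means $\sigma_kv_k>0$ for every $k$.

(b) We apply Lemma 2.4 to a path oriented by $k\to k-1$. The edge entering the first vertex has a large rate $R$, and all other edges have rate $1$. The diagonal of $B$ is then $(1,1+R,2,2,\dots)$. Let $f(x)=x^\alpha$.

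If $k\ge l$ are vertices with diagonal entry $2$, formula (2.4) gives $(B^\alpha)_{kl}=c_{k-l}$ and $(B^{-\alpha})_{kl}=c'_{k-l}$, where
$$c_d=(-1)^d\binom{\alpha}{d}2^{\alpha-d},\qquad c'_d=(-1)^d\binom{-\alpha}{d}2^{-\alpha-d}.$$
With $\nu=\lceil\alpha\rceil$, the number $c_d$ is non-zero with sign $(-1)^{\min(d,\nu)}$. The $c'_d$ are positive and sum to $(2-1)^{-\alpha}=1$. The lower triangular Toeplitz matrices $(c_{k-l})$ and $(c'_{k-l})$ are inverse to each other.

*Case $\alpha<1$.* Number the vertices $-1,0,\dots,n$. Let $\sigma_{-1}=+1$ and $\sigma_k=-1$ for $k\ge0$, and label the vertices $-1$ and $0$. Define $v$ by $v_{-1}=1$, $v_0=-1$ and $g_k=0$ for $k\ge1$.

Put $z=\mathbf 1-v$. Since $B^\alpha\mathbf 1=\mathbf 1$, we have $g=\mathbf 1-B^\alpha z$. Thus $g_{-1}=1$ and $g_0=1-2(1+R)^\alpha<0$, so Lemma 2.4 applies.

For $k\ge1$, the entry $(B^\alpha)_{k0}=\pm f[1+R,2,\dots,2]$ tends to zero as $R\to\infty$, because $\alpha<1$. Solving the equations $g_k=0$ gives $z_k\to\sum_{d<k}c'_d<1$. For large $R$ we get $v_k>0$, the wrong sign, for all $1\le k\le n$.

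*Case $\alpha>1$.* Number the vertices $-2,-1,\dots,n$, with $n>\nu$. Let $\sigma_k=+1$ for $k\le0$ and $\sigma_k=(-1)^{\min(k,\nu)}$ for $k\ge1$, and label the vertices $-1,\dots,\nu$. Define $v$ by
$$v_k=\sigma_k\ \text{ for }k=-1\text{ and }1\le k\le\nu,\qquad g_k=0\ \text{ for all other }k.$$
Then $v_{-2}=0$ and $g_{-1}=(1+R)^\alpha>0$. The equation $g_0=0$ gives
$$v_0=2^{-\alpha}f[1+R,2]\sim2^{-\alpha}R^{\alpha-1}\to\infty.$$

For $k\ge1$, the entry $(B^\alpha)_{k,-1}$ is $\pm f[1+R,2,\dots,2]$ with at least two arguments equal to $2$. By the recursion for divided differences it is $\mathcal O(v_0/R)$. Therefore
$$g_k=\big(c_k+o(1)\big)v_0+\sum_{\nu<l\le k}c_{k-l}v_l,\qquad k\ge1.$$
Note that $\sigma_kc_k>0$. For large $R$ we thus have $\sigma_kg_k>0$ when $1\le k\le\nu$, and $v_0>1$, so Lemma 2.4 applies. For $k>\nu$, solving the equations $g_k=0$ gives
$$v_k=-v_0\sum_{\nu<l\le k}c'_{k-l}\big(c_l+o(1)\big).$$
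Every $c_l$ in this sum has sign $(-1)^\nu=\sigma_k$. Hence $\sigma_kv_k<0$ for all $\nu<k\le n$. ∎

## 4. General Cluster Graphs

The protection given by integer or large exponents is special to the geometry of a chain. One branch point is enough to remove it.

**Theorem 4.1.** *If $\alpha=1$, probit is consistent for every boundary-labelled problem. If $\alpha\ne1$, it is inconsistent for some boundary-labelled problem whose cluster graph is a tree with at most eight vertices and one boundary edge.*

*Proof.* For $\alpha=1$ we use the usual maximum principle. Let $v$ solve (2.3). Delete the boundary edges and consider a connected component, on which we may assume $\sigma=+1$. This component contains a labelled cluster, and it contains all neighbours of its unlabelled clusters.

Suppose the minimum of $v$ on the component is non-positive and is attained at $k$. Then $k$ is unlabelled, and
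$$0=g_k=v_k+\frac{\beta}{m_k}\sum_l\bar w_{kl}(v_k-v_l).$$
Every term is non-positive, so $v$ vanishes at $k$ and at its neighbours. Repeating the argument, $v$ vanishes at a labelled cluster. This contradicts (2.3).

For $\alpha<1$, use the chain in the proof of Theorem 3.6(b) with $n=1$.

For $\alpha>1$, take vertices $\mathsf x,\mathsf c$ and $\mathsf o_i,\mathsf e_i,\mathsf h_i$ for $i=1,2$, with edges and rates
$$\mathsf x\xrightarrow{\ 1\ }\mathsf c\xrightarrow{\ 1/2\ }\mathsf o_i\xrightarrow{\ z_i-1\ }\mathsf e_i\xrightarrow{\ R_i\ }\mathsf h_i,\qquad z_i>1.$$
The diagonal entries of $B$ along each arm are $2,2,z_i,1+R_i,1$. Let $\sigma=-1$ on $\mathsf o_2,\mathsf e_2,\mathsf h_2$ and $\sigma=+1$ elsewhere. Label $\mathsf c$, the $\mathsf o_i$ and the $\mathsf e_i$. The only boundary edge is $\{\mathsf c,\mathsf o_2\}$.

Let $g_{\mathsf e_i}=\sigma_{\mathsf e_i}(1+R_i)^\alpha$, let $g$ vanish elsewhere, and put $v=B^{-\alpha}g$. Then $v_{\mathsf e_i}=\sigma_{\mathsf e_i}$. With $f(z)=z^{-\alpha}$, define the positive quantities
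$$P(z)=-f[z,2],\qquad Q(z)=f[z,2,2],\qquad\kappa_i=(z_i-1)R_i^{\alpha-1}.$$
As $R\to\infty$ we have $f[1+R,z,\dots]\sim-f[z,\dots]/R$. So, as $R_1,R_2\to\infty$ with $\kappa_1=\theta\kappa_2$ for a fixed $\theta>0$, formula (2.4) gives
$$\begin{aligned}\sigma_{\mathsf o_i}v_{\mathsf o_i}&=\kappa_i\big(z_i^{-\alpha}+o(1)\big),\\ v_{\mathsf c}&=\tfrac12\kappa_2\big(\theta P(z_1)-P(z_2)+o(1)\big),\\ v_{\mathsf x}&=\tfrac12\kappa_2\big(\theta Q(z_1)-Q(z_2)+o(1)\big).\end{aligned}$$

The ratio $Q/P$ equals $(\alpha+1)/4$ at $z=2$ and tends to the larger value $\alpha/2$ as $z\to\infty$. With $z_1=2$ and $z_2$ large, we can therefore choose
$$\frac{P(z_2)}{P(z_1)}<\theta<\frac{Q(z_2)}{Q(z_1)}.$$
Since $\kappa_i\to\infty$, eventually $\sigma_{\mathsf o_i}v_{\mathsf o_i}>1$, $v_{\mathsf c}>1$ and $v_{\mathsf x}<0$. By Lemma 2.4, cluster $\mathsf x$ is misclassified. ∎

**Remark 4.2.** In this example the misclassified cluster has only one neighbour, which carries a correct label of the same class and is itself classified correctly. The failures in Theorems 3.6 and 4.1 also occur on fixed graphs. They hold along every critical sequence, so a diagonal argument gives fixed $\epsilon$ and $\tau$ for which they persist for all small $\gamma$. ◇

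## 5. Conclusions

The exponent $\alpha$ has no effect on consistency at labelled clusters along critical sequences, but it decides consistency at unlabelled ones. Only $\alpha=1$ fills in a labelled boundary correctly on every cluster graph. On chains, integer exponents always do so, while a non-integer exponent is reliable for at most $\lfloor\alpha\rfloor$ boundaries. For data ordered along a line, this is a reason to round $\alpha$ to an integer.

Our small noise counterexamples use clusters of very different sizes, and we do not know how much imbalance they require. We have not treated unlabelled clusters when $\epsilon=o(\tau^2)$, where they are decided by vanishing corrections to the covariance. The corresponding classifications for rings of clusters and for the one-hot method of [7] are also left open.

## Appendix A. Spectral Analysis Of The Covariance

### A.1. Proof of Proposition 2.1: The limiting covariance

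We have $D_\epsilon^{-p}\chi_k=\mathbf 1_{\tilde Z_k}+\mathcal O(\epsilon)$ and $(D_0-W_0)\mathbf 1_{\tilde Z_k}=0$. The Laplacian $L_\epsilon$ of $W_\epsilon$ therefore satisfies
$$L_\epsilon E=\mathcal O(\epsilon),\qquad E^TL_\epsilon E=\epsilon\bar L+\mathcal O(\epsilon^2).$$
The columns of $EM^{-1/2}$ form an orthonormal basis of the null space of $L_0$. Complete them to an orthonormal basis of $\mathbb R^N$. In this basis
$$I+\tau^{-2}L_\epsilon=\begin{pmatrix}M^{1/2}AM^{-1/2}+o(1)&\mathcal O(1)\\ \mathcal O(1)&\tau^{-2}\big(L_0^\perp+o(1)\big)\end{pmatrix},$$
where $L_0^\perp$ is positive definite. By the Schur complement formula, the inverse converges to $\operatorname{diag}(M^{1/2}A^{-1}M^{-1/2},0)$. The map $H\mapsto H^\alpha$ is continuous on positive semi-definite matrices. Raising to the power $\alpha$ and returning to the original basis gives $C\to EA^{-\alpha}M^{-1}E^T$. ∎

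### A.2. Proof of Theorem 3.1: Contiguous minors

We use two classical facts.

- **Generalized Vandermonde determinants** [5, 10]. If $0<x_1<\dots<x_m$, and $t_1<\dots<t_m$ are real, then $\det(x_a^{t_c})_{a,c}>0$.
- **Fekete's criterion** [10, Ch. 2, Sec. 3]. If all minors of order at most $r$ with consecutive rows and consecutive columns are positive, then all minors of order at most $r$ are positive.

Let $A$ have size $n$, and write $A_{j,j+1}=-b_j<0$. Since $A$ is symmetric, tridiagonal and irreducible, its eigenvalues $0<\lambda_1<\dots<\lambda_n$ are simple. Write $A=V\operatorname{diag}(\lambda_j)V^T$ with $V$ orthogonal. Define
$$\mathcal H=\{i,\dots,i+r+d-1\},\qquad\omega=\prod_{a=0}^{r-1}\prod_{c=0}^{d-1}b_{i+a+c}>0.$$

The main step converts an off-diagonal minor into a principal minor on the window $\mathcal H$. This is what removes the dependence on $n$.

**Lemma A.1.** *If $\pi$ is a monic polynomial of degree $r$ and $\Pi=\pi(A)$ is invertible, then*
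$$\det(\Pi^{-1})_{\mathcal I\mathcal J}=\omega\det(\Pi^{-1})_{\mathcal H\mathcal H}.$$

*Proof.* By Jacobi's complementary minor identity, the claim is equivalent to
$$(-1)^{rd}\det\Pi_{\mathcal J^c\mathcal I^c}=\omega\det\Pi_{\mathcal H^c\mathcal H^c}.\tag{A.1}$$
We have $\Pi_{jl}=0$ for $|l-j|>r$, and $\Pi_{j,j+r}=(-1)^rb_j\cdots b_{j+r-1}$. Let $\mathcal L$ and $\mathcal R$ be the sets of indices to the left and to the right of $\mathcal H$. Then
$$\mathcal J^c=\mathcal L\cup\{i,\dots,i+d-1\}\cup\mathcal R,\qquad\mathcal I^c=\mathcal L\cup\{i+r,\dots,i+r+d-1\}\cup\mathcal R.$$
With respect to these partitions, $\Pi_{\mathcal J^c\mathcal I^c}$ is block lower triangular. Its middle block is lower triangular with diagonal entries $\Pi_{j,j+r}$ for $i\le j<i+d$, and so has determinant $(-1)^{rd}\omega$. The matrix $\Pi_{\mathcal H^c\mathcal H^c}$ is block diagonal. Both sides of (A.1) therefore equal $\omega\det\Pi_{\mathcal L\mathcal L}\det\Pi_{\mathcal R\mathcal R}$. ∎

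For a set $T$ of $m$ indices, let $\Delta_T(\phi_1,\dots,\phi_m)$ be the determinant of the matrix $(\phi_c(\lambda_j))$, with rows $j\in T$ in increasing order.

**Lemma A.2.** *For any function $f$ on the spectrum of $A$,*
$$\det f(A)_{\mathcal I\mathcal J}=\omega\sum_{|T|=r+d}(\det V_{\mathcal HT})^2\,\frac{\Delta_T(f,xf,\dots,x^{r-1}f,\,1,x,\dots,x^{d-1})}{\Delta_T(1,x,\dots,x^{r+d-1})}.\tag{A.2}$$

*Proof.* Fix a set $U$ of $r$ indices, and apply Lemma A.1 to $\pi(x)=\prod_{l\in U}(x-\lambda_l)+t$ for small $t\ne0$. Expand both sides by the Cauchy–Binet formula, multiply by $t^r$ and let $t\to0$. Only sets of eigenvalues containing all of $U$ survive, and we obtain
$$\det V_{\mathcal IU}\det V_{\mathcal JU}=\omega\sum_{T\supseteq U,\ |T|=r+d}\frac{(\det V_{\mathcal HT})^2}{\prod_{j\in T\setminus U}\prod_{l\in U}(\lambda_j-\lambda_l)}.$$
Multiply by $\prod_{l\in U}f(\lambda_l)$ and sum over $U$. By Cauchy–Binet, the left side becomes $\det f(A)_{\mathcal I\mathcal J}$. On the right, the coefficient of $\omega(\det V_{\mathcal HT})^2$ is
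$$\sum_{U\subseteq T,\ |U|=r}\frac{\prod_{l\in U}f(\lambda_l)}{\prod_{j\in T\setminus U}\prod_{l\in U}(\lambda_j-\lambda_l)}.$$
This equals the quotient in (A.2), by Laplace expansion of the numerator along its first $r$ columns. To check the term indexed by $U$, move the rows in $U$ to the top of both determinants and use the Vandermonde product formula. ∎

A Laplace expansion of this kind is also combined with generalized Vandermonde determinants in [15, Lem. 4.1], where it is used to treat corner minors.

*Proof of Theorem 3.1.* Take $f(x)=x^{-\alpha}$ in (A.2). The weights $(\det V_{\mathcal HT})^2$ are non-negative and sum to one, and the denominators are positive. Each numerator is a generalized Vandermonde determinant with exponents
$$-\alpha,\ 1-\alpha,\ \dots,\ r-1-\alpha,\ \ 0,\ 1,\ \dots,\ d-1.$$
It vanishes if two exponents coincide, and otherwise has the sign of the permutation which sorts them. In either case it is a positive multiple of $\prod_{a=0}^{r-1}\prod_{c=0}^{d-1}(\alpha+c-a)$, whatever the set $T$. This proves the first assertion.

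If $\alpha>r-1$, every factor in this product is positive, and the same holds for all smaller orders. Since $A^{-\alpha}$ is symmetric, all its contiguous minors of order at most $r$ are positive. Fekete's criterion completes the proof. ∎
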